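# On Who Can Coordinate With Whom: Blocky Normal Forms, Only Shared Random Bits Help, and Embeddings into $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assign a player, in a Borel way, to each point of a space of types. We ask which relations between types can be the relation "these two learn to coordinate". For deterministic players they are exactly the reflexive, symmetric, countable unions of relations $f(x)=g(y)$ with $f,g$ Borel.

Private random bits are shown to yield no further relations. Neither do common random bits observed with any fixed positive rate of noise.

Perfectly shared random bits do yield more, and we determine their exact power for summability relations. For a bounded, complete, separable metric space $(M,d)$, types $x,y\in M^{\mathbb N}$ can be made to coordinate just when $\sum_n d(x_n,y_n)<\infty$ if and only if $M$ has a bi-Lipschitz embedding into $L^1$. Whenever this can be done, blind players do it with error probability zero. In particular, $\ell^p$-closeness is achievable exactly for $p\le1$.

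## 1 Introduction

In the paradigm of Montagna and Osherson [14], two *players* repeatedly and simultaneously announce a bit, each knowing the other's earlier announcements. They *coordinate* if they disagree only finitely often. Case, Jain, Montagna, Simi and Sorbi [4] studied the class of opponents with which one player coordinates. They proved that this class is a Wadge-complete $F_\sigma$ set for every total player. They also showed that a few random bits let an algorithmic player handle classes which defeat every deterministic algorithm.

We look at a whole population. Each member has a *type*, which determines its strategy and is unknown to the other members. The *pattern* of the population is the set of pairs of types that coordinate. The incompatible camps of [4, Theorem 1] are a simple example. Which patterns are possible, and do random bits make new ones possible?

The difficulty is that players who are to coordinate can afford only finitely many disagreements while finding out that they should. We treat three kinds of population, one per section.

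Section 3 concerns deterministic players. Their patterns are characterized by a normal form (Theorem 4), obtained from the self-fed sequences of [4, Definition 16]. The possible divisions into camps turn out to be the $\sigma$-smooth equivalence relations of de Rancourt and Miller [16] (Corollary 5). If measurability is abandoned, then all patterns on the continuum are possible exactly when the continuum hypothesis holds (Theorem 6).

Section 4 shows that random bits add no patterns if they are private, or shared with a constant rate of noise (Theorem 7). By contrast, constant-cost communication protocols survive such noise [3].

Section 5 contains our main result (Theorem 10). With perfectly shared bits, one summability condition can be made sufficient for coordination, and a second one necessary, exactly when an $L^1$ distance fits between their summands. The corresponding deterministic criterion is much more restrictive (Theorem 11). Thus the completeness result of [4] does not extend from sets to relations. The $F_\sigma$ relation of $\ell^1$-closeness requires shared bits, and $\ell^2$-closeness is not achievable even with them.

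Two lines of earlier work are closest to Section 5. Dougherty and Hjorth [9] proved that $\ell^p$-closeness is not Borel reducible to $\ell^1$-closeness for $p>1$, and Ding [8] related such reductions to finite Hölder embeddings. Every relation Borel reducible to $\ell^1$-closeness is a shared-bit pattern. Our impossibility result therefore strengthens this nonreducibility theorem, by also allowing randomness, error and interaction.

In finite communication, Andoni, Krauthgamer and Razenshteyn [1] showed that sketchability implies embeddability into $\ell^1$ for families of norms closed under $\ell^1$-sums. The boundary for coordination is different. All $\ell^p$ with $p\le2$ can be sketched [12], as can the Heisenberg group, which does not embed into $L^1$ (see [1,6]). Our criterion applies to arbitrary metrics and excludes both $p>1$ and the Heisenberg group.

## 2 Mathematical preliminaries

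Let $\Omega=\{0,1\}^{\mathbb N}$, with the fair coin measure $\mu$. We write $x\upharpoonright n$ for an initial segment and use juxtaposition for concatenation. Standard facts of descriptive set theory can be found in [13].

A *player* is a partial function from $\{0,1\}^*$ to $\{0,1\}$. The players form the compact space $\mathcal P=\{0,1,\uparrow\}^{\{0,1\}^*}$. A player is *blind* if its value depends only on the length of its argument. Players $P,Q$ generate sequences by
$$R_{P,Q}(n)=P(R_{Q,P}\upharpoonright n),\qquad R_{Q,P}(n)=Q(R_{P,Q}\upharpoonright n).$$
They *coordinate* if both sequences are infinite and agree from some point on.

For $0\le\varepsilon\le\frac12$, let $\pi_\varepsilon$ be the law of $(r,r')$, where $r$ has law $\mu$ and $r'$ is obtained by flipping each bit of $r$ independently with probability $\varepsilon$. Thus $\varepsilon=\frac12$ gives private bits and $\varepsilon=0$ gives shared bits.

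**Definition 1** A *society* on a standard Borel space $X$ is a Borel map $(x,r)\mapsto P_{x,r}$ from $X\times\Omega$ to $\mathcal P$. Put
$$\mathrm{Cd}_\varepsilon(x,y)=\pi_\varepsilon\{(r,r'):P_{x,r}\text{ and }P_{y,r'}\text{ coordinate}\}.$$
A reflexive symmetric relation $G\subseteq X^2$ is an *$\varepsilon$-pattern* if $G=\{\mathrm{Cd}_\varepsilon>\theta\}$ for some society and some $\theta\in[0,1)$. A $0$-pattern is also called a *shared-bit pattern*. A pattern is *deterministic* if the society can be chosen not to depend on $r$.

No gap around $\theta$ is required, and the players need not be total or computable. In particular, our negative results cover probabilistic machines which receive their type as an oracle.

**Definition 2** A relation is *blocky* if it equals $\{(x,y):f(x)=g(y)\}$ for Borel maps $f,g:X\to\Omega$. A countable union of blocky relations is *$\sigma$-blocky*.

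The name comes from the finite matrices of [11]. We may allow $f,g$ to be partial with Borel domains, undefined values never being equal. To make them total, prefix $0$ to the defined values, and elsewhere give $f$ the value $10^\infty$ and $g$ the value $1^\infty$. Hence Borel rectangles are blocky. Interleaving values shows that the $\sigma$-blocky relations are closed under finite intersections.

## 3 Normal form characterization of deterministic patterns

N.B. No random bits are used in this section, so we write $P_x$ for $P_{x,r}$.

**Lemma 3** *There are Borel maps $\Phi_n,\Psi_n:\mathcal P\to\Omega$, $n\in\mathbb N$, such that $P$ and $Q$ coordinate if and only if $\Phi_n(P)=\Psi_n(Q)$ for some $n$. There is never more than one such $n$.*

**Proof.** List without repetition the pairs $(\sigma_n,\tau_n)$ of equally long strings which are both empty or have different last bits. Let $O_{\sigma,\tau}(P)$ be the unique $z\in\Omega$, if there is one, satisfying
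$$P(\tau\upharpoonright i)=\sigma(i)\quad(i<|\sigma|),\qquad P(\tau(z\upharpoonright k))=z(k)\quad(k\in\mathbb N).$$
(The sequence $\tau z$ is the $P_\tau$ of [4].) This is a Borel function with Borel domain.

By induction on the rounds, $O_{\sigma,\tau}(P)=O_{\tau,\sigma}(Q)=z$ exactly when $R_{P,Q}=\sigma z$ and $R_{Q,P}=\tau z$. Coordination means that this happens for some listed pair. That pair is then determined by the last disagreement, or by the absence of one. Take for $\Phi_n$ and $\Psi_n$ the total versions of $O_{\sigma_n,\tau_n}$ and $O_{\tau_n,\sigma_n}$. ∎

**Theorem 4** *A reflexive symmetric relation is a deterministic pattern if and only if it is $\sigma$-blocky. Total players suffice.*

**Proof.** Necessity follows from Lemma 3. Conversely, let $G=\bigcup_n\{f_n(x)=g_n(y)\}$, and fix a Borel injection $\iota:X\to\Omega$.

The player $P_x$ recites $\iota(x)$ until the first disagreement. It takes the role *left* if it played $0$ there, and *right* otherwise. It then runs stages $n=0,1,\dots$. In stage $n$ it recites, from the beginning, $f_n(x)$ if it is left and $g_n(x)$ if it is right. Each disagreement starts the next stage. This defines a total player, depending on $x$ in a Borel way.

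Equal types never disagree. Distinct types acquire opposite roles, say $x$ left and $y$ right, and pass through the stages together. They coordinate exactly when some stage never ends, that is, when $(x,y)\in G$. By symmetry of $G$, the assignment of roles does not matter. ∎

For example, Turing equivalence is the union over $i,j$ of the blocky relations "$\varphi_i^x=y$ and $x=\varphi_j^y$". So oracles can be assigned players which coordinate just when the oracles have the same degree.

An equivalence relation is *smooth* if it has the form $h(x)=h(y)$ for a Borel map $h$ into a standard Borel space. It is *$\sigma$-smooth* if it is a countable union of smooth equivalence relations.

**Corollary 5** *An equivalence relation $E$ is a deterministic pattern if and only if it is $\sigma$-smooth.*

**Proof.** Smooth relations are blocky. Conversely, suppose $E$ is $\sigma$-blocky. Off the diagonal, it is a countable union of sets $B=\{(x,y)\in A\times A':f(x)=g(y)\}$ with $A,A'$ disjoint and Borel.

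Let $h$ be $f$ on $A$ and $g$ on $A'$. The set of $z$ for which $h^{-1}(z)$ lies within one $E$-class is coanalytic, and it contains the analytic set $f(A)\cap g(A')$. Lusin separation gives a Borel set $Z$ between the two. Then "$x=y$ or $h(x)=h(y)\in Z$" is a smooth equivalence relation between $B$ and $E$. ∎

The next result shows what happens without measurability. Its positive half is Sierpiński's covering of the plane by countably many curves [17].

**Theorem 6** *The continuum hypothesis is equivalent to the following statement: every reflexive symmetric relation $G$ on $\Omega$ is the coordination relation of some, not necessarily Borel, assignment $x\mapsto P_x$.*

**Proof.** Theorem 4 remains true with all Borel requirements deleted.

Assume the continuum hypothesis, and order $\Omega$ in type $\omega_1$. List the $y\le x$ with $(x,y)\in G$ as $e_0(x),e_1(x),\dots$. Then $G$ is the union of the relations $e_n(x)=y$ and $x=e_n(y)$.

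If the hypothesis fails, choose distinct points $a_\alpha,b_\alpha$ for $\alpha<\omega_2$. Let $G$ be the reflexive symmetric closure of $\{(a_\alpha,b_\beta):\alpha<\beta\}$. Suppose $G=\bigcup_n\{f_n(x)=g_n(y)\}$, and put $A_n(\beta)=\{\alpha:f_n(a_\alpha)=g_n(b_\beta)\}$. Then $\bigcup_nA_n(\beta)=\beta$.

For fixed $n$, any two of these sets are equal or disjoint. So each $\alpha$ lies in only countably many distinct sets $A_n(\beta)$, and these have a common bound $j(\alpha)<\omega_2$. Take $\beta<\omega_2$ of cofinality $\omega_1$ and closed under $j$. Every $A_n(\beta)$ is bounded below $\beta$, so their union cannot be $\beta$. ∎

## 4 Noisy vs. shared random bits

**Theorem 7** *For $0<\varepsilon\le\frac12$, every $\varepsilon$-pattern is deterministic.*

**Interpretation.** In [4], private bits help an algorithm against opponents built to defeat algorithms. Theorem 7 says that they do not help players to discover how their types are related. A common source does not help either, however rarely it is misread.

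**Proof.** Call a nonnegative function $t$ on $X^2$ *good* if $\{t>a\}$ is $\sigma$-blocky for every $a\ge0$. Countable sums of good functions are good. Indeed, $\sum_kt_k>a$ exactly when there are a nonempty finite set $J$ and rationals $a_k\ge0$ with $\sum_{k\in J}a_k\ge a$ and $t_k>a_k$ for all $k\in J$.

By Lemma 3 and Theorem 4, it therefore suffices to prove that
$$t(x,y)=\pi_\varepsilon\{(r,r'):f(x,r)=g(y,r')\}$$
is good for all Borel $f,g:X\times\Omega\to\Omega$.

We first show that only atoms contribute, using hypercontractivity as in [2]. The two-function hypercontractive inequality [15, Sections 9.4 and 10.1] gives
$$\pi_\varepsilon(A\times B)\le(\mu(A)\mu(B))^\kappa,\qquad \kappa=\frac1{2-2\varepsilon}>\frac12,$$
for clopen $A,B$, and hence for Borel $A,B$ by approximation.

Fix $x,y$. Let $N$ consist of those $r$ for which $f(x,r)$ is not an atom of the law of $f(x,\cdot)$. For strings $\sigma$ of length $k$, put $a_\sigma=\mu\{r\in N:\sigma\subset f(x,r)\}$ and $b_\sigma=\mu\{r':\sigma\subset g(y,r')\}$. By Cauchy–Schwarz,
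$$\pi_\varepsilon\{r\in N,\ f(x,r)=g(y,r')\}\le\sum_\sigma(a_\sigma b_\sigma)^\kappa\le(\max_\sigma a_\sigma)^{\kappa-1/2}.$$
The right side tends to $0$ as $k\to\infty$, since the $a_\sigma$ are the cylinder masses of an atomless measure. The same argument applies to $g$.

The Borel set $\{(x,z):\mu\{r:f(x,r)=z\}>0\}$ has countable sections. By the Lusin–Novikov theorem it is a disjoint union of graphs of Borel functions $z_i$ with Borel domains. Let $A_i(x)=\{r:f(x,r)=z_i(x)\}$, which is empty when $z_i(x)$ is undefined. Define $z'_j$ and $B_j(y)$ from $g$ in the same way. Then
$$t(x,y)=\sum_{i,j}\mathbf 1[z_i(x)=z'_j(y)]\;\pi_\varepsilon(A_i(x)\times B_j(y)).$$
Both marginals of $\pi_\varepsilon$ are $\mu$, so
$$\pi_\varepsilon(A\times B)=\sup_{A',B'\text{ clopen}}\bigl(\pi_\varepsilon(A'\times B')-\mu(A\triangle A')-\mu(B\triangle B')\bigr).$$
It follows that $\{(x,y):\pi_\varepsilon(A_i(x)\times B_j(y))>a\}$ is a countable union of Borel rectangles. Each summand of $t$ is therefore good. ∎

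A bounded number of shared bits does not help either, because $\mathrm{Cd}_0$ is then a finite sum of good functions. With infinitely many the situation changes.

**Fact 8** *The relation $\sum_n|x_n-y_n|<\infty$ on $[0,1]^{\mathbb N}$ is a shared-bit pattern.*

**Proof.** Extract independent uniform numbers $U_n\in[0,1]$ from $r$. In round $n$, type $x$ plays $1$ just when $U_n<x_n$. Disagreements are independent and have probabilities $|x_n-y_n|$. Apply the two Borel–Cantelli lemmas. ∎

By Corollary 15 below, this pattern is not deterministic.

## 5 Metric characterization of the power of shared random bits

N.B. In this section $M$ is a nonempty Polish space, $X=M^{\mathbb N}$, and random bits are perfectly shared.

**Definition 9** A *cost* is a continuous symmetric function $c:M^2\to[0,1]$ which vanishes on the diagonal. For sequences of the same finite or infinite length, put $\bar c(x,y)=\sum_nc(x_n,y_n)$. Let $E_c=\{(x,y)\in X^2:\bar c(x,y)<\infty\}$.

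No triangle inequality is assumed. The next theorem is the main result announced in Section 1.

**Theorem 10** *For costs $c$ and $d$, the following are equivalent.*

*(i) There is a shared-bit pattern $G$ with $E_c\subseteq G\subseteq E_d$.*

*(ii) There is a countable intersection $G$ of shared-bit patterns with $E_c\subseteq G\subseteq E_d$.*

*(iii) There are a constant $K>0$ and a map $\phi$ from $M$ into an $L^1$ space such that*
$$d(a,b)/K\le\|\phi(a)-\phi(b)\|_1\le c(a,b)\qquad(a,b\in M).$$

*(iv) Some society of total blind players has $\mathrm{Cd}_0=1$ on $E_c$ and $\mathrm{Cd}_0=0$ outside $E_d$.*

**Interpretation.** Suppose merely that, in some society, every pair in $E_c$ is likelier to coordinate than every pair outside $E_d$. Let $\theta$ be the infimum of $\mathrm{Cd}_0$ on $E_c$. One of $\{\mathrm{Cd}_0>\theta\}$ and $\{\mathrm{Cd}_0\ge\theta\}$ then witnesses (ii). So if interacting players can make the distinction however faintly, players who never look at each other can make it perfectly.

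The deterministic counterpart is as follows. A *$\gamma$-chain* is a finite sequence $a_0,\dots,a_k$ in $M$ with $c(a_i,a_{i+1})<\gamma$ for all $i<k$.

**Theorem 11** *There is a deterministic pattern $G$ with $E_c\subseteq G\subseteq E_d$ if and only if*

*(Z) for some $\gamma>0$, we have $d(a,b)=0$ whenever $a$ and $b$ are joined by a $\gamma$-chain.*

We prove the two theorems together. The *cut* of a subset $S$ of a finite set $F$ is the pseudometric $|\mathbf 1_S(a)-\mathbf 1_S(b)|$. An *$\ell^1$-pseudometric* on $F$ is a nonnegative combination of cuts. These form a closed convex cone, and they are exactly the pseudometrics induced by maps into $L^1$ spaces [7, Section 4.2]. Thus (iii) implies

(L) *for some $K>0$, every finite $F\subseteq M$ carries an $\ell^1$-pseudometric $\rho$ with $d/K\le\rho\le c$.*

The main work is to show that (L) and (Z) are necessary. We start with a finite statement.

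**Lemma 12** *Let $\lambda,\xi>0$. If (L) fails, there are a finite $F\subseteq M$, an integer $m$ and an $\eta>0$ with the following property. For every $\ell^1$-pseudometric $\rho\le\lambda\bar c+4\eta$ on $F^m$, some $w,w'\in F^m$ satisfy*
$$\bar d(w,w')\ge1,\qquad\rho(w,w')\le\xi.$$
*If (Z) fails, the same holds for integer-valued $\rho$.*

**Proof.** Suppose (L) fails. Choose $K>10\lambda/\xi$ and a finite $F$ witnessing the failure for $K$. Let $\mathcal K$ be the compact convex set of $\ell^1$-pseudometrics on $F$ bounded by $c$. Let $W=\{(a,b)\in F^2:d(a,b)>0\}$. Every $\rho\in\mathcal K$ has $\rho/d<1/K$ somewhere on $W$. By the minimax theorem, some probability distribution $\alpha$ on $W$ satisfies $\mathbb E_\alpha(\rho/d)\le1/K$ for all $\rho\in\mathcal K$.

Normalize $\alpha/d$ to a probability distribution $\beta$, and put $e=\mathbb E_\beta d\in(0,1]$. Then
$$\mathbb E_\beta\rho\le e/K\qquad(\rho\in\mathcal K).\tag{1}$$
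Choose $m$ with $4\le me\le5$, and draw $(w_i,w'_i)$, $i<m$, independently from $\beta$. The variable $\bar d(w,w')$ has mean $me$ and variance at most $me$. By Chebyshev's inequality, it is below $1$ with probability at most $4/9$.

Let $\rho\le\lambda\bar c$ be an $\ell^1$-pseudometric on $F^m$. Pass from $w$ to $w'$ one coordinate at a time. When all coordinates but one are fixed, $\rho/\lambda$ restricts to a member of $\mathcal K$. By (1) and independence, each step has expected $\rho$-length at most $\lambda e/K$. Hence $\mathbb E\rho(w,w')\le5\lambda/K<\xi/2$. By Markov's inequality, some outcome has both $\bar d(w,w')\ge1$ and $\rho(w,w')<\xi$.

If no $\eta>0$ worked, counterexamples with $\eta\to0$ would accumulate at an $\ell^1$-pseudometric $\rho\le\lambda\bar c$ which is at least $\xi$ wherever $\bar d\ge1$. We have just excluded this.

Now suppose (Z) fails. Let $F$ be the set of points of a $\frac1{2\lambda}$-chain from $a$ to $b$ with $d(a,b)>0$. Take $m\ge1/d(a,b)$ and $\eta=1/8$. Moving one coordinate one step along the chain has $\rho$-length below $1$, hence $0$. So $w=(a,\dots,a)$ and $w'=(b,\dots,b)$ are as required. ∎

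A failure of (L) or (Z) is witnessed on a countable subset of $M$. For the next two lemmas, we replace $M$ by such a subset and give it the discrete topology.

A *test* consists of a standard Borel space $S$, a finite measure $\nu$ on it, and Borel maps $f,g:X\times S\to\Omega$. Its *agreement set* and *value* are
$$A(x,y)=\{s:f(x,s)=g(y,s)\},\qquad q(x,y)=\nu(A(x,y)).$$
It is *deterministic* if $S$ is finite and $\nu$ is counting measure. By Lemma 3, $\mathrm{Cd}_0$ is the supremum of the values of a sequence of tests. The $N$-th has $S=\Omega\times\{0,\dots,N\}$, with $\mu$ on each copy of $\Omega$, and
$$f(x,(r,n))=\Phi_n(P_{x,r}),\qquad g(y,(r,n))=\Psi_n(P_{y,r}).$$
For a deterministic society we omit the factor $\Omega$ and get deterministic tests.

Fix a countable family of tests. Each bit of each $f(x,\cdot)$ or $g(x,\cdot)$ defines a Borel map from $X$ into the separable space $L^1(\nu)$. There is a dense $G_\delta$ set $C\subseteq X$ on which all these maps are continuous [13, Theorem 8.38]. The countably many maps which delete an initial segment and then prefix a string are continuous and open. Intersecting the preimages of $C$ under them, we may assume that
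$$z\in C\iff uz\in C\qquad(u\in M^*).$$

We need the following semicontinuity property. For a test in the family, let $h\in\{f,g\}$, $x,y\in C$ and $\eta>0$. If $x',y'\in C$ are sufficiently close to $x,y$, then
$$\nu\{s:f(x',s)=h(y',s)\text{ and }f(x,s)\ne h(y,s)\}\le\eta.\tag{2}$$
To see this, choose $k$ so that, outside a set of measure $\eta/2$, any difference between $f(x,s)$ and $h(y,s)$ appears within $k$ bits. Then use continuity of those bits. In particular, test values are upper semicontinuous on $C^2$.

For equally long $u,v\in M^*$ and $\delta>0$, define the *box*
$$[u,v,\delta]=\{(uz,vz'):z,z'\in C,\ \bar c(z,z')<\delta\}.$$
It is a nonempty subset of $E_c$. We say that $[u',v',\delta']$ *continues* $[u,v,\delta]$ if $u'$ extends $u$ and $v'$ extends $v$. A continuation need not be a subset.

**Lemma 13** *Let $q_0,q_1,\dots$ be values of tests in the family. If $\sup_Nq_N>\theta$ at every point of a box $U$, then $\inf_{U'}q_N>\theta$ for some $N$ and some box $U'\subseteq U$ continuing $U$.*

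**Proof.** The map $(x,y)\mapsto(x,y,(c(x_n,y_n))_n)$ identifies $E_c\cap C^2$ with a closed subset of the Polish space $C\times C\times\ell^1$. In this topology boxes are open. Moreover, each neighborhood of $(x,y)$ contains $[x\upharpoonright n,y\upharpoonright n,\delta]$ for all large $n$ and small $\delta$. The closed sets $\{q_N\ge\theta+1/j\}$ cover $U$. By Baire's theorem, one of them has an interior point in $U$. ∎

The next lemma is the key step. It moves two types a unit of $\bar d$ further apart while losing almost none of their agreement. The penalized minimization in its proof is in the spirit of Ekeland's principle [10]. That disagreement probabilities of a random hash form an $\ell^1$-pseudometric is familiar from [5].

**Lemma 14** *Suppose that (L) fails, or that (Z) fails and the tests are deterministic. Let $q_0,\dots,q_k$ be values of tests in the family, let $U=[u,v,\delta]$, and let $\xi>0$. Then some box $U'=[u',v',\delta']$ continuing $U$ satisfies*
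$$\bar d(u',v')\ge\bar d(u,v)+1,\qquad\inf_{U'}q_i\ge\inf_Uq_i-4\xi\quad(i\le k).$$

**Proof.** Take the disjoint union $(S,\nu,f,g)$ of the tests. Its value is $q=\sum_iq_i$, and it satisfies (2). Put $\lambda=2(\nu(S)+1)/\delta$. Obtain $F,m,\eta$ from Lemma 12, decreasing $\eta$ so that $\eta<\min(\xi,1)$.

On $U$ define $T(x,y)=\bar c(x,y)-\bar c(u,v)$. Choose $(x,y)\in U$ at which $q+\lambda T$ is within $\eta$ of its infimum over $U$. Since $U$ contains pairs with $T=0$, we have $\lambda T(x,y)<\nu(S)+1$. Thus $T(x,y)<\delta/2$.

Put $A=A(x,y)$. By (2), there are equally long initial segments $u_1\supseteq u$ of $x$ and $v_1\supseteq v$ of $y$ such that
$$\nu(A(u_1z,v_1z')\setminus A)\le\eta\qquad(z,z'\in C).\tag{3}$$

**Claim A.** For all $z,z'\in C$, we have $\nu(A\setminus A(u_1z,v_1z'))\le\lambda\bar c(z,z')+2\eta$.

If $\bar c(z,z')\ge\delta/2$, the right side exceeds $\nu(S)$. Otherwise $(u_1z,v_1z')\in U$, and its $T$-value is at most $T(x,y)+\bar c(z,z')$. The choice of $(x,y)$ gives
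$$q(x,y)-q(u_1z,v_1z')\le\lambda\bar c(z,z')+\eta.$$
Adding (3) proves Claim A.

Define a pseudometric on $C$ by
$$\rho(z,z')=\nu\{s\in A:f(u_1z,s)\ne f(u_1z',s)\}.$$

**Claim B.** There are $w,w'\in F^m$ and $t\in M^*$ such that $\bar d(w,w')\ge1$ and $\rho(wtz,w'tz)\le\xi$ for all $z\in C$.

If $s$ lies in both $A(u_1z,v_1z')$ and $A(u_1z',v_1z')$, then $f(u_1z,s)=g(v_1z',s)=f(u_1z',s)$. Two applications of Claim A therefore give $\rho\le\lambda\bar c+4\eta$.

On each finite set, $\rho$ is an $\ell^1$-pseudometric. Indeed, each $s$ partitions the set by the values of $f$, and the indicator of lying in different parts is half the sum of the cuts of the parts. For deterministic tests, $\rho$ is also integer-valued.

For each $z\in C$, apply Lemma 12 to $(w,w')\mapsto\rho(wz,w'z)$. This shows that $C$ is covered by the finitely many sets
$$\{z\in C:\rho(wz,w'z)\le\xi\},\qquad w,w'\in F^m,\quad\bar d(w,w')\ge1.$$
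They are closed in $C$, by (2) with $h=f$. So one has nonempty interior in $C$, and thus contains $\{tz:z\in C\}$ for some $t$. This proves Claim B.

Set $u'=u_1wt$, $v'=v_1w't$ and $\delta'=\xi/\lambda$. The inequality for $\bar d$ is immediate. Let $(u'z,v'z')\in U'$, and consider the two equations
$$f(u_1wtz,s)=f(u_1w'tz,s)=g(v_1w'tz',s).$$
Within $A$, the first fails on measure at most $\xi$, by Claim B. The second fails on measure at most $\lambda\delta'+2\eta\le3\xi$, by Claim A. Hence $\nu(A\setminus A(u'z,v'z'))\le4\xi$. Restricting to the $i$-th summand of $S$ gives
$$q_i(u'z,v'z')\ge q_i(x,y)-4\xi\ge\inf_Uq_i-4\xi.\qquad∎$$

**Proof of Theorem 10.** For (iv)$\Rightarrow$(i), take $G=\{\mathrm{Cd}_0>0\}$. The implication (i)$\Rightarrow$(ii) is trivial, and (iii)$\Rightarrow$(L) was noted above.

*(ii) implies (L).* Suppose (L) fails. Let $G_k=\{\mathrm{Cd}^k_0>\theta_k\}$, $k\in\mathbb N$, be shared-bit patterns containing $E_c$. Pass to a countable discrete $M$ as above, and use the family of all tests associated with these societies. Write $C=\bigcap_kO_k$ with each $O_k$ dense and open.

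Starting from $U_{-1}=[\emptyset,\emptyset,1]$, we construct successive continuations $U_k=[u_k,v_k,\delta_k]$, test values $q_k\le\mathrm{Cd}^k_0$, and numbers $a_k>\theta_k$ such that:

- $\inf_{U_k}q_i>a_i$ for every $i\le k$;
- $\bar d(u_k,v_k)\ge k+1$;
- every infinite extension of $u_k$ or of $v_k$ lies in $O_k$.

Since $U_{k-1}\subseteq E_c\subseteq G_k$, Lemma 13 provides $q_k$, $a_k$ and a smaller box satisfying the first requirement. Lemma 14, with $\xi$ small enough, preserves the first requirement and achieves the second. For the third, append to both stems a string which takes the first stem into $O_k$, and then one which does so for the second. This only shrinks the box.

Let $x=\bigcup_ku_k$ and $y=\bigcup_kv_k$. Then $x,y\in C$ and $\bar d(x,y)=\infty$. For fixed $z\in C$, the pairs $(u_kz,v_kz)\in U_k$ converge to $(x,y)$ in $C^2$. Upper semicontinuity gives $q_i(x,y)\ge a_i>\theta_i$ for every $i$. Thus $(x,y)$ lies in every $G_i$ but not in $E_d$, and (ii) fails.

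*(L) implies (iii) and (iv).* Return to the original space $M$. For finite $F\subseteq M$, write the $\rho$ given by (L) as a combination of cuts $S$ with weights $w_S$. Select each $S$ independently with probability $(1-\exp(-2w_S))/2$. Let $h(a)$ be the parity of the number of selected sets containing $a$. Then
$$\Pr[h(a)\ne h(b)]=\frac{1-\exp(-2\rho(a,b))}2.$$
Since $\rho\le1$, this lies between $\rho(a,b)/3$ and $\rho(a,b)$. Hence
$$\frac{d(a,b)}{3K}\le\Pr[h(a)\ne h(b)]\le c(a,b).\tag{4}$$
Let $F$ increase to a countable dense set $M_0$. A weak limit point of the resulting laws gives a random $h\in\{0,1\}^{M_0}$ satisfying (4). Realize it as a Borel function of $r\in\Omega$.

Fix a compatible metric on $M$ and an enumeration of $M_0$. For $a\in M$, let $a_j$ be the first point of $M_0$ within distance $2^{-j}$ of $a$ and satisfying $c(a,a_j)<2^{-j}$. For every $b\in M_0$,
$$\Pr[h(a_j)\ne h(a_{j+1})]\le c(a_j,b)+c(b,a_{j+1}).$$
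Letting $b\to a$ bounds this by $2^{1-j}$, so $h(a_j)$ converges almost surely. The function $H(a,r)=\limsup_jh(a_j)$ is Borel. By continuity of $c$ and $d$, it satisfies (4) on all of $M$. Now $\phi(a)=H(a,\cdot)\in L^1(\mu)$ witnesses (iii).

For (iv), split $r$ into independent sequences $r_0,r_1,\dots$. Let $P_{x,r}$ play $H(x_n,r_n)$ in round $n$. Disagreements in different rounds are independent, so (4) and the Borel–Cantelli lemmas finish the proof. ∎

**Proof of Theorem 11.** Suppose (Z) fails and $G\supseteq E_c$ is a deterministic pattern. The construction for "(ii) implies (L)", with every $G_k=G$ and with deterministic tests, produces a pair in $G\setminus E_d$.

Suppose (Z) holds for $\gamma$. The classes of points joined by $\gamma$-chains are open, so there are countably many. The relation "$x_n$ and $y_n$ are in the same class for all but finitely many $n$" is $\sigma$-blocky and lies between $E_c$ and $E_d$. Apply Theorem 4. ∎

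**Corollary 15** *Let $p>0$. The relation $\sum_n|x_n-y_n|^p<\infty$ on $[0,1]^{\mathbb N}$ is never a deterministic pattern. It is a shared-bit pattern if and only if $p\le1$. For $p>1$, every shared-bit pattern containing it also contains a pair with $|x_n-y_n|>0.99$ for infinitely many $n$.*

**Proof.** Take $c(a,b)=d(a,b)=|a-b|^p$. Any two points are joined by a $\gamma$-chain for every $\gamma$, so (Z) fails. Fact 8 handles $p=1$.

For $p<1$, give $\mathbb R\times(0,\infty)$ the measure $t^{p-2}\,ds\,dt$, and put $B_a=\{(s,t):a\le s\le a+t\}$. The set $B_a\triangle B_b$ has measure
$$\int_0^\infty2\min(|a-b|,t)\,t^{p-2}\,dt=\frac{2|a-b|^p}{p(1-p)}.$$
So a multiple of $a\mapsto\mathbf 1_{B_a}-\mathbf 1_{B_0}$ witnesses (iii).

For $p>1$, dividing an interval into $k$ equal parts shows that any pseudometric bounded by $c$ is at most $k^{1-p}$, and hence is zero. Thus (iii) fails for every nonzero cost $d$. This includes $d=c$ and $d(a,b)=\max(0,|a-b|-0.99)$. ∎

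**Corollary 16** *Let $(M,d)$ be a bounded, complete, separable metric space. The relation $\sum_nd(x_n,y_n)<\infty$ is a deterministic pattern if and only if the nonzero distances in $M$ are bounded away from zero. It is a shared-bit pattern if and only if $M$ has a bi-Lipschitz embedding into $L^1$.*

**Proof.** Rescale $d$ to be at most $1$, and take $c=d$ in Theorems 10 and 11. ∎

For instance, shared bits suffice when $M$ is the closed unit ball of separable Hilbert space, which embeds isometrically into $L^1$. They do not suffice for a closed ball of the Heisenberg group with its Carnot–Carathéodory metric, which has no bi-Lipschitz embedding into $L^1$ by the theorem of Cheeger and Kleiner [6].

Theorems 4 and 7 concern all relations, whereas Theorem 10 concerns summability conditions. We leave open the problem of an intrinsic description of all shared-bit patterns.
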